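# Exact Scaling Laws for Transfer Learning by Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel machine can be reused on a task with different labels by fitting a second model to its outputs. Radhakrishnan, Ruiz Luyten, Prasad and Uhler call this operation projection, and their main theorem states a closed form for its risk in isotropic linear regression. We show that this closed form is false and determine the true finite-sample risk, for all sample sizes and source maps and with noisy target labels. The law exhibits double descent and gives a sharp threshold for positive transfer. We then remove isotropy and the linear model for the labels. For ridge regression in both stages, we express the risk through one $2\times2$ matrix equation, allowing covariate shift, noise in both tasks, and a number of source classes proportional to the sample size. For Gaussian data the error is $O(1/n_s+1/n_t)$, with dimension-free constants. The formula extends to non-Gaussian kernel features with concentrated quadratic forms, and it also covers the combination of projection and translation.

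## 1 Introduction

Transfer learning uses a model fitted on a source task to reduce the data needed on a target task. For kernel methods, Radhakrishnan et al. [1] proposed two ways to do this. *Translation* adds a correction to the source model. *Projection* regresses the target labels on the outputs of the source model, so the two label sets may differ. Translation is now well understood: Shabanzadeh, Wu and Mondelli [2] give a deterministic equivalent for its ridge version with scalar labels and general covariances. Projection is harder, because its features are the outputs of many regressions that share one random design. The closest precise analyses treat a given representation [3], a single source output learned from the population loss [4], or principal components of unlabeled data with a rank-one spike [5]. To our knowledge, the only formula that tracks source samples, target samples and source classes together for this predictor is Theorem 1 of [1].

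That theorem is incorrect. Its proof uses the rule $(AB)^\dagger=B^\dagger A^\dagger$, which fails for the matrices involved, and we give a counterexample to its statement below. In this work we solve the problem it addresses and then a considerably more general one.

- **Exact law.** In the isotropic Gaussian setting we compute the risk for every number of samples and classes (Theorem 1) and its high-dimensional limit (Corollary 1).
- **General kernel features.** For regularized predictors we give a non-asymptotic formula in terms of the second moments of features and labels, with no commutativity assumption (Theorem 2). It includes the projected and translated predictor, which [1] uses for drug screening but does not analyze.

## 2 Results

We identify an input with its feature vector $x\in\mathbb R^d$, so a kernel machine is a linear map. For $j\in\{s,t\}$, the dataset $(X_j,y_j)\in\mathbb R^{d\times n_j}\times\mathbb R^{c_j\times n_j}$ consists of $n_j\ge1$ independent copies of a vector $z_j=(x,y)$. The two datasets are independent. Let $\Sigma_j=\mathbb E[xx^T]$ and $\omega_j=\mathbb E[yx^T]\Sigma_j^{-1}$, and let $\sigma^2=\mathbb E\|y-\omega_tx\|^2$ on the target. We assume throughout that $\Sigma_s,\Sigma_t\succ0$ and $\omega_s\neq0$. An unmarked matrix norm is the operator norm.

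**Definition 1.** The **risk** of a predictor $\hat\omega$ is its excess test error on the target, averaged over both datasets:
$$\mathcal R(\hat\omega)=\mathbb E\|(\hat\omega-\omega_t)\Sigma_t^{1/2}\|_F^2 .$$

### 2.1 Risk of projection in the linear setting

Here $x\sim\mathcal N(0,I_d)$ in both tasks, $y_s=\omega_sX_s$, and $y_t=\omega_tX_t+\xi$, where the noise $\xi$ is centered and independent of the inputs. The analysis in [1] has $\xi=0$.

**Definition 2** ([1]). The **projected predictor** is $\hat\omega_p\hat\omega_s$, where $\hat\omega_s=y_sX_s^\dagger$ and $\hat\omega_p=y_t(\hat\omega_sX_t)^\dagger$.

**A counterexample to the earlier formula.** Take $n_s=d\geq 2$, $n_t=c_s=c_t=1$, $\omega_t=\omega_s$ and $\xi=0$. Almost surely $\hat\omega_s=\omega_s$ and $\hat\omega_p=1$, so the risk is $0$. Theorem 1 of [1] gives $\frac{d^2-1}{d(d+2)}\|\omega_t\|_F^2$. The theorem on translation in [1] is not affected.

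**The exact law.** Write
$$n=n_t,\quad m=\min(n_s,d),\quad c=\operatorname{rank}\omega_s,\quad k=\min(m,c),\quad D=d-n,$$
$$Q=\omega_s^T\omega_s,\qquad w=\|\omega_t\|_F^2,\qquad \varepsilon=\|\omega_t(I-\omega_s^\dagger\omega_s)\|_F^2 .$$
As in [1], $\varepsilon$ measures the part of the target that the source classes cannot express. Terms containing $\varepsilon/(d-c)$ are read as $0$ when $c=d$.

When the second model interpolates, the singular values of $\omega_s$ also matter. They enter through three numbers that do not depend on $n_s$ or $\sigma$. For $n<c$, let $Z$ be a uniformly random $d\times n$ matrix with orthonormal columns, let $L=(Z^TQZ)^{-1}Z^TQ$ and $N=L-Z^T$, and put
$$B=\mathbb E\|\omega_t(I-ZL)\|_F^2 .$$
For $n\le c-2$, also put
$$V=\frac{\mathbb E\|N\|_F^2}{D},\qquad U=\frac{d\;\mathbb E\big[(D+1)\|\omega_t(I-ZZ^T)\|_F^2\|N\|_F^2-2\|\omega_tN^T\|_F^2\big]}{D(D-1)(D+2)} .$$

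**Theorem 1.** *Let $\mathcal R=\mathcal R(\hat\omega_p\hat\omega_s)$ and $A=\left(1-\frac md\right)w+\frac{m-k}{d-c}\,\varepsilon$.*

*a) If $n\ge k+2$, then*
$$\mathcal R=\frac{(n-1)A+k\sigma^2}{n-k-1}.$$

*b) If $n\le k-2$, then*
$$\mathcal R=\Big(1-\frac md\Big)w+\frac{m-n}{d-n}B+\frac{n\left[(1-\frac md)w+\sigma^2\right]+(m-n)\left[(1-\frac md)U+\sigma^2V\right]}{m-n-1}.$$

*c) If $|n-k|\le1$, then $\mathcal R=\infty$ unless $A=\sigma=0$. In that case $\mathcal R=0$ for $n\ge k$ and $\mathcal R=B$ for $n=k-1$.*

*d) If $n\le c-2$ and the nonzero singular values of $\omega_s$ are equal, then*
$$B=\Big(1-\frac nc\Big)(w-\varepsilon)+\frac{c-1}{c-n-1}\,\varepsilon,\qquad V=\frac{n(d-c)}{D(c-n-1)},$$
$$U=Vw+\frac{4n(c-n)\,[(d-c)w-d\varepsilon]}{c(c-n-1)D(D-1)(D+2)} .$$

Appendix B contains the proof. For $Q=I$ the theorem recovers the law for regression on randomly selected features [6, 7], and the case $c=1$, $m=d$ corresponds to the linear transfer setting of [4]. For unequal singular values, $B,U,V$ are exact integrals, which we evaluate in closed form only in the following limit (see Appendix C).

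**Corollary 1.** *Fix $w>0$, $\varepsilon$ and $\sigma$. Let $d\to\infty$ with $m/d\to S$, $n/d\to T>0$ and $c/d\to C<1$. Put $A_\infty=(1-S)w+\frac{(S-C)_+}{1-C}\varepsilon$.*

*a) If $T>\min(S,C)$, then*
$$\mathcal R\to\frac{TA_\infty+\min(S,C)\,\sigma^2}{T-\min(S,C)}.$$

*b) Let $T<\min(S,C)$, and let the nonzero eigenvalues of $Q$ stay in a compact subset of $(0,\infty)$. Define $\kappa>0$ by $\operatorname{tr}Q(Q+\kappa I)^{-1}=n$, and let $\gamma=\frac1n\operatorname{tr}Q^2(Q+\kappa I)^{-2}$. Then*
$$\begin{aligned}\mathcal R={}&(1-S)w+\frac{S-T}{1-T}\cdot\frac{\kappa^2\|\omega_t(Q+\kappa I)^{-1}\|_F^2}{1-\gamma}\\&+\big[(1-S)w+\sigma^2\big]\Big(\frac T{S-T}+\frac\gamma{1-\gamma}-\frac T{1-T}\Big)+o(1).\end{aligned}$$

*c) Let $\sigma=0$ and $C<S$. The limiting risk is below the target-only risk $(1-T)w$ for some $T\in(C,1)$ if and only if $A_\infty<(1-\sqrt C)^2w$.*

*d) Let $\sigma=0$, $0<S\le C$ and $S<T<1$. The limiting risk exceeds the risk $w$ of the zero predictor and increases with $S$.*

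**Remarks.** These results revise all four parts of Corollary 1 in [1]. Take $\varepsilon=\sigma=0$. First, more source data can hurt even for perfectly related tasks, by part d). Second, for every $S<1$ the risk increases with the number of source classes throughout $C<\min(S,T)$. Third, with $S=1$ and equal singular values the risk is $(1-T/C)_+w$, in place of $(1-T)(1-T+TC)w$. Fourth, projection then multiplies the effective target sample size by $1/C$, where [1] predicts a factor close to two. Part c) also says how much source data is needed: positive transfer is possible in that regime exactly when $S>2\sqrt C-C$.

### 2.2 Risk of projection and translation for general kernel features

We now drop the assumptions of Section 2.1. The labels may be noisy, nonlinear functions of the features. Let $\Gamma_j=\mathbb E[z_jz_j^T]$, and let $\hat\Gamma_j$ be its empirical version. The risk is additive over target outputs, so we take $c_t=1$.

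**Definition 3.** Given $\lambda_s,\lambda_t>0$ and $\rho\ge0$, the **regularized transferred predictor** $\hat\omega_\rho$ is defined by
$$\hat\omega_s=y_sX_s^T(X_sX_s^T+n_s\lambda_sI)^{-1},\qquad\Phi=\begin{pmatrix}\hat\omega_s\\ \sqrt\rho\,I_d\end{pmatrix},$$
$$\hat\omega_\rho=y_tX_t^T\Phi^T(\Phi X_tX_t^T\Phi^T+n_t\lambda_tI)^{-1}\Phi .$$

For $\rho=0$ this is projection with ridge penalties. For $\rho=1$ the second model sees the source predictions concatenated with $x$, as in the projected and translated predictor of [1].

**The source stage reduces to a $2\times2$ equation.** For $\kappa>0$ let $\Lambda_\kappa=\kappa(\kappa I+\rho\Sigma_t)^{-1}$. With $(x,y)$ a source sample, define
$$\mathsf L_0=\begin{pmatrix}\Sigma_t\Lambda_\kappa&0&\lambda_sI_d\\0&\kappa I_{c_s}&0\\-\lambda_sI_d&0&0\end{pmatrix},\qquad \mathsf W=\begin{pmatrix}x&0\\-y&0\\0&x\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
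For $\Theta\in\mathbb R^{2\times2}$ put $\mathsf L(\Theta)=\mathsf L_0+\mathbb E[\mathsf W\Theta\mathsf W^T]$, and consider
$$\Theta^{-1}=\mathsf J^{-1}+\frac1{n_s}\mathbb E\big[\mathsf W^T\mathsf L(\Theta)^{-1}\mathsf W\big].\tag{1}$$
Both expectations are linear in $\Gamma_s$. Take the solution with $\Theta+\Theta^T\succ0$, let $M_\kappa$ be the upper left $d\times d$ block of $\mathsf L(\Theta)^{-1}$, and set
$$\Omega_\kappa=\Lambda_\kappa-\Lambda_\kappa\Sigma_t^{1/2}M_\kappa\Sigma_t^{1/2}\Lambda_\kappa,\qquad h(\kappa)=\frac{\operatorname{tr}(I-\Omega_\kappa)}{n_t},\qquad\Psi(\kappa)=\omega_t\Sigma_t^{1/2}\Omega_\kappa\Sigma_t^{1/2}\omega_t^T .$$
Here $h$ represents the degrees of freedom of the learned features per target sample, and $\Psi$ their penalized approximation error. Finally, define
$$\overline{\mathcal R}=\frac{\Psi(\kappa)-\kappa\Psi'(\kappa)+\sigma^2\gamma}{1-\gamma},\quad\text{where}\quad\frac{\lambda_t}\kappa+h(\kappa)=1,\quad\gamma=h(\kappa)+\kappa h'(\kappa).\tag{2}$$

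**Theorem 2.** *For every $\kappa>0$, equation (1) has exactly one solution with $\Theta+\Theta^T\succ0$. The functions $h,\Psi$ are smooth, the root $\kappa>0$ in (2) exists and is unique, and $\gamma<1$.*

*Moreover, there are absolute constants $a_0,p_0$ with the following property. Let $K\ge2$, and suppose that for $j\in\{s,t\}$,*
$$\rho\le K,\qquad K^{-1}\le\lambda_j\le K,\qquad\|\Gamma_j\|\le K,\qquad\operatorname{tr}\Gamma_j\le Kn_j .$$

*a) If $z_s$ and $z_t$ are centered Gaussian, then*
$$|\mathcal R(\hat\omega_\rho)-\overline{\mathcal R}|\le K^{a_0}\Big(\frac1{n_s}+\frac1{n_t}\Big).$$

*b) For general distributions, suppose that $\|\hat\Gamma_j\|$ and $\langle u,z_j\rangle$, for every unit vector $u$, have $L^{p_0}$ norm at most $K$. Let $\delta_j=n_j^{-1}\sup_{\|H\|\le1}\operatorname{Var}(z_j^THz_j)^{1/2}$. Then*
$$|\mathcal R(\hat\omega_\rho)-\overline{\mathcal R}|\le K^{a_0}\sum_{j\in\{s,t\}}\big(\delta_j+n_j^{-1/2}\big).$$

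**Remarks.** The bounds depend on $d$ and $c_s$ only through $K$. They need no lower bound on any eigenvalue of $\Gamma_j$, and the matrices $\Sigma_s,\Sigma_t,\omega_s^T\omega_s$ need not commute.

The condition $\delta_j\to0$ is the quadratic-form condition of Bai and Zhou [8]. For example, let $z_j$ be an $O(1)$-Lipschitz function of a standard Gaussian vector, with mean of norm $O(1)$ and dimension $O(n_j)$. Sub-Gaussian concentration gives the moment conditions with $K=O(1)$, and the Poincaré inequality gives $\delta_j=O(n_j^{-1/2})$. This covers the kernel of the last hidden layer of a bias-free $\tanh$ network of fixed depth and bounded spectral norms, with centered Lipschitz labels.

The proof, in Appendix D, adapts several known tools. Equation (1) comes from a linearization [9] and the leave-one-out method [10]. Its uniqueness follows from positivity, in the spirit of [11]. The rate comes from interpolating between two independent copies of the problem and one problem of twice the size. This device is due to Guerra and Toninelli [12], and related interpolations for random matrices appear in [13, 14]. Part b) uses Lindeberg's replacement method.

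## 3 Discussion

We determined the risk of the projected predictor exactly in the isotropic setting, and up to an explicit error for general features. The finite-sample law is governed by the rank $\min(n_s,\operatorname{rank}\omega_s)$ of the learned source model. We close with one consequence and two limitations.

**Choosing the number of source classes.** Unless the target is noiseless and exactly representable, the unregularized risk is infinite when $n_t$ is within one of that rank. Near this point one should regularize or discard source outputs. Theorem 2 gives the regularized risk for any fixed choice of outputs.

**Vanishing regularization.** The error in Theorem 2 is additive and polynomial in $1/\lambda_s$ and $1/\lambda_t$. It suits kernels whose effective dimension is comparable to the sample sizes. It does not give the exponents for power-law spectra with rapidly vanishing penalties, which [2] studies for translation.

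**Nonlinear second models.** Our second model is linear in the source outputs, as in the theory of [1]. The image experiments in [1] apply a Laplace kernel to those outputs, and we do not treat that case.

## References

[1] A. Radhakrishnan, M. Ruiz Luyten, N. Prasad, C. Uhler. Transfer learning with kernel methods. arXiv:2211.00227. We refer throughout to the version of November 2022.

[2] Y. Shabanzadeh, D. Wu, M. Mondelli. Minimax-optimal scaling laws in ridge regression via transfer learning. arXiv:2610.23337, 2026.

[3] Y. Li, S. Sen, B. Adlam. Understanding optimal feature transfer via a fine-grained bias-variance analysis. arXiv:2404.12481, 2024.

[4] J. Tahir, S. Ganguli, G. Rotskoff. Features are fate: a theory of transfer learning in high-dimensional regression. arXiv:2410.08194, 2024.

[5] V. Njaradi, C. Dominé, R. Swanson, M. Mondelli, A. Saxe. Optimal representation size: high-dimensional analysis of pretraining and linear probing. arXiv:2605.20105, 2026.

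[6] L. Breiman, D. Freedman. How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.*, 1983.

[7] M. Belkin, D. Hsu, J. Xu. Two models of double descent for weak features. *SIAM J. Math. Data Sci.*, 2020.

[8] Z. Bai, W. Zhou. Large sample covariance matrices without independence structures in columns. *Statist. Sinica*, 2008.

[9] U. Haagerup, S. Thorbjørnsen. A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group. *Ann. of Math.*, 2005.

[10] J. Silverstein, Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 1995.

[11] J. W. Helton, R. Rashidi Far, R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. *IMRN*, 2007.

[12] F. Guerra, F. Toninelli. The thermodynamic limit in mean field spin glass models. *Comm. Math. Phys.*, 2002.

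[13] B. Collins, A. Guionnet, F. Parraud. On the operator norm of non-commutative polynomials in deterministic matrices and iid GUE matrices. *Camb. J. Math.*, 2022.

[14] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[15] T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.

# Appendix

## A Review of Gaussian Regression

Let $G$ be a $p\times q$ standard Gaussian matrix with $p\ge q$. The diagonal entries of $(G^TG)^{-1}$ have law $1/\chi^2_{p-q+1}$, and
$$\mathbb E(G^TG)^{-1}=\frac{I}{p-q-1}\ \text{ if }p\ge q+2,\qquad\mathbb E\operatorname{tr}(G^TG)^{-1}=\infty\ \text{ otherwise.}\tag{3}$$
Also, $G(G^TG)^{-1/2}$ is uniformly distributed and independent of $G^TG$.

**Proposition 1** ([15, Theorems 2 and 5]). *Fix $M>1$ and $\lambda\ge0$. Consider $n$ samples $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^p$, labeled by $\beta x$ plus independent centered noise of variance $s^2$. Assume $M^{-1}I\preceq\Sigma\preceq MI$, $1+M^{-1}\le p/n\le M$ and $\|\beta\|,s^2\le M$. Define $\kappa>0$ and $\gamma$ by*
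$$\frac\lambda\kappa+\frac1n\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}=1,\qquad\gamma=\frac1n\operatorname{tr}\Sigma^2(\Sigma+\kappa I)^{-2}.$$
*Uniformly as $n\to\infty$, ridge regression with penalty $n\lambda$ (minimum-norm regression if $\lambda=0$) has risk*
$$\frac{\kappa^2\beta\Sigma(\Sigma+\kappa I)^{-2}\beta^T+s^2\gamma}{1-\gamma}+o(1).$$

In [15] the approximation is for the risk conditional on the inputs and holds with high probability. It passes to expectations because the conditional bias is at most $M^3$ and the conditional variance is at most $M^3\operatorname{tr}(G^TG)^{-1}$, with $G$ of size $p\times n$, which is bounded in $L^2$.

## B Proof of Theorem 1

We first record a moment identity of the same kind as Lemma 1 of [1].

**Lemma 1.** *Let $P'$ be a uniformly random orthogonal projection of rank $p$ on $\mathbb R^D$, with $D\ge2$. For symmetric $H_1,H_2$,*
$$\mathbb E\big[\operatorname{tr}(H_1(I-P'))\operatorname{tr}(H_2P')\big]=\frac{p(D-p)\,[(D+1)\operatorname{tr}H_1\operatorname{tr}H_2-2\operatorname{tr}(H_1H_2)]}{D(D-1)(D+2)}.$$

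*Proof.* By orthogonal invariance the left side equals $\alpha\operatorname{tr}H_1\operatorname{tr}H_2+\beta\operatorname{tr}(H_1H_2)$. Taking $H_1=H_2=I$ gives $\alpha D^2+\beta D=p(D-p)$. Summing over $H_1=H_2$ in an orthonormal basis of the symmetric matrices gives $\alpha D+\beta D(D+1)/2=\mathbb E\operatorname{tr}((I-P')P')=0$. These two equations determine $\alpha$ and $\beta$. ∎

Write $X=X_t$, $P=X_sX_s^\dagger$ and $\Pi_0=\omega_s^\dagger\omega_s$. Then $P$ is a uniform projection of rank $m$, and $\hat\omega_s=\omega_sP$. The predictor is $y_tF$, where $F=(\hat\omega_sX)^\dagger\hat\omega_s$.

**The learned subspace.** Let $\Pi$ project onto the row space of $\hat\omega_s$. This space is $P(\operatorname{range}\Pi_0)$ and has dimension $k$ almost surely. For $u\in\operatorname{range}\Pi_0$ we have $\Pi u=\Pi Pu=Pu$. Moreover, $\mathbb E\Pi$ commutes with every orthogonal map that preserves $\operatorname{range}\Pi_0$, and its trace is $k$. Hence
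$$\mathbb E\Pi=\frac md\Pi_0+\frac{k-cm/d}{d-c}(I-\Pi_0),$$
with the last term absent if $c=d$. Therefore $a=\|\omega_t(I-\Pi)\|_F^2$ has mean $A$.

**Parts a) and c).** Condition on $P$. The matrix $F$ depends on $X$ only through $\Pi X$. The residual $\eta=\omega_t(I-\Pi)X+\xi$ is centered and independent of $\Pi X$, with $\mathbb E\,\eta^T\eta=(a+\sigma^2)I$. The conditional risk is thus
$$\mathbb E\|\omega_t\Pi XF-\omega_t\|_F^2+(a+\sigma^2)\,\mathbb E\|F\|_F^2 .$$

Suppose $n\ge k$. Factor $\hat\omega_s=HO^T$, where $O^TO=I_k$, $OO^T=\Pi$, and $H$ has full column rank. Since $O^TX$ has full row rank, $F=(O^TX)^\dagger O^T$. The first term above is then $a$, and $\|F\|_F^2=\operatorname{tr}(O^TXX^TO)^{-1}$. Now (3) gives a), and c) for $n\ge k$.

If $n=k-1$, then $F$ is a left inverse of $\Pi X$. So $\|F\|_F^2\ge\|(\Pi X)^\dagger\|_F^2$, which has infinite mean by (3). If $A=\sigma=0$ and $\omega_t\ne0$, then $m=d$. The predictor is then $\omega_tZL$ with $Z=X(X^TX)^{-1/2}$, and its risk is $B$.

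**Part b).** Write $PX=ZH$ with $H=(X^TPX)^{1/2}$. Given $P$, the matrices $Z$, $H$ and $(I-P)X$ are independent, and $\mathbb EH^{-2}=I/(m-n-1)$. By rotation invariance, $Z$ is marginally uniform. Given $Z$, the matrix $P'=P-ZZ^T$ is a uniform projection of rank $m-n$ in the $D$-dimensional orthogonal complement of $Z$.

The matrix $\hat\omega_sX$ has full column rank, so $F=(X^TPQPX)^{-1}X^TPQP=H^{-1}LP$. Using $LZ=I$, we get
$$y_tF-\omega_t=\omega_t(ZL-I)P'-\omega_t(I-P)+\big(\omega_t(I-P)X+\xi\big)H^{-1}LP .$$
The first two terms are orthogonal, and the third is centered given $(P,Z,H)$. Also $LP=Z^T+NP'$ is an orthogonal sum. Hence
$$\mathcal R=\frac{m-n}DB+\Big(1-\frac md\Big)w+\frac{\mathbb E\big[(\|\omega_t(I-P)\|_F^2+\sigma^2)(n+\|NP'\|_F^2)\big]}{m-n-1}.$$
Since $NZ=0$, we have $\mathbb E\|NP'\|_F^2=(m-n)V$. Given $Z$, apply Lemma 1 with $H_1=(I-ZZ^T)\omega_t^T\omega_t(I-ZZ^T)$ and $H_2=N^TN$. This yields
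$$\mathbb E\big[\|\omega_t(I-P)\|_F^2\|NP'\|_F^2\big]=(m-n)(1-m/d)\,U,$$
which gives the formula.

To see that all terms are finite, realize $Z=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. Put $Y=Z^T\Pi_0Z$, $S_1=G^T\Pi_0G$ and $S_2=G^T(I-\Pi_0)G$. If $q_-$ and $q_+$ are the extreme nonzero eigenvalues of $Q$, then
$$\|N\|_F^2+n=\|L\|_F^2\le\frac{q_+}{q_-}\operatorname{tr}Y^{-1}=\frac{q_+}{q_-}\big(n+\operatorname{tr}(S_1^{-1}S_2)\big).\tag{4}$$
This has finite mean by (3) and the independence of $S_1$ and $S_2$.

**Part d).** We may take $Q=\Pi_0$. Then $L=Y^{-1}Z^T\Pi_0$, and $f=\|N\|_F^2=\operatorname{tr}(S_1^{-1}S_2)$ has mean $\phi=n(d-c)/(c-n-1)$. This gives $V$.

We compute $\mathbb E[f\operatorname{tr}S_1]$ in two ways. The function $f$ is homogeneous of degree $-1$ in $S_1$, and $\operatorname{tr}S_1\sim\chi^2_{nc}$ is independent of $(S_1/\operatorname{tr}S_1,S_2)$. So the expectation is $(nc-2)\phi$. On the other hand, $\operatorname{tr}S_1=\operatorname{tr}(YG^TG)$, and $G^TG$ is independent of $Z$ with mean $dI$. Therefore
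$$\mathbb E[f\operatorname{tr}Y]=(nc-2)\phi/d .$$

By symmetry, each of $B$ and $U$ equals $(w-\varepsilon)/c$ times its value at $\omega_t=\Pi_0$, plus $\varepsilon/(d-c)$ times its value at $\omega_t=I-\Pi_0$. Direct multiplication gives:

| | $\omega_t=\Pi_0$ | $\omega_t=I-\Pi_0$ |
|---|---|---|
| $\lVert\omega_t(I-ZL)\rVert_F^2$ | $c-n$ | $d-c+f$ |
| $\lVert\omega_t(I-ZZ^T)\rVert_F^2$ | $c-\operatorname{tr}Y$ | $d-c-n+\operatorname{tr}Y$ |
| $\lVert\omega_tN^T\rVert_F^2$ | $f-n+\operatorname{tr}Y$ | $n-\operatorname{tr}Y$ |

The first row gives $B$. With $\mathbb E\operatorname{tr}Y=nc/d$, the other rows give the values $cV+\zeta$ and $(d-c)V-\zeta$ for $U$, where $\zeta=\frac{4\phi(c-n)}{D(D-1)(D+2)}$. Combining the two values proves d). ∎

## C Proof of Corollary 1

Part a) is the limit of Theorem 1a. In d) this limit is $T(1-S)w/(T-S)$, which has the stated properties. In c), the desired inequality reads $A_\infty/w<1+C-T-C/T$, and the supremum of the right side over $T\in(C,1)$ is $(1-\sqrt C)^2$.

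For b), recall that $B$ and $V$ do not depend on $m$, so we may compute them at $m=d$. There Theorem 1b gives the risk $B+\sigma^2(n+DV)/(D-1)$. The same risk equals $\varepsilon$ plus the risk of minimum-norm regression on the $c$-dimensional Gaussian vector $\omega_sx$, with total noise variance $\varepsilon+\sigma^2$. Apply Proposition 1 to each normalized row, first with $\sigma=0$ and then with $\omega_t=0$. This gives
$$B=\frac{\kappa^2\|\omega_t(Q+\kappa I)^{-1}\|_F^2}{1-\gamma}+o(1),\qquad V=\frac\gamma{1-\gamma}-\frac T{1-T}+o(1).$$
Both are bounded, since $\kappa\ge q_-(c/n-1)$ and $\gamma\le q_+/(q_++\kappa)$.

By (4) and $\operatorname{tr}(S_1^{-1}S_2)\le\|S_2\|\operatorname{tr}S_1^{-1}$, the variable $\|N\|_F^2/D$ is bounded in $L^2$. Each row of $\omega_t$ keeps a $\mathrm{Beta}(D/2,n/2)$ fraction of its squared norm under $I-ZZ^T$, so $\|\omega_t(I-ZZ^T)\|_F^2-wD/d\to0$ in $L^2$. Finally, $\|\omega_tN^T\|_F^2\le w\|N\|_F^2$. Thus $U=wV+o(1)$, and Theorem 1b gives the result. ∎

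## D Proof of Theorem 2

We prove four lemmas and then the theorem. Write $\operatorname{sym}H=(H+H^T)/2$. For invertible $H$,
$$\operatorname{sym}(H^{-1})=H^{-T}(\operatorname{sym}H)H^{-1}=H^{-1}(\operatorname{sym}H)H^{-T}.\tag{5}$$

**Lemma 2.** *Equation (1) has at most one solution with $\operatorname{sym}\Theta\succeq0$, and any such solution has $\operatorname{sym}\Theta\succ0$.*

*Proof.* Put $\mathsf S=\operatorname{sym}\Theta$ and $\mathsf G=\mathsf L(\Theta)^{-1}$. Let $\tilde{\mathsf W}$ be an independent copy of $\mathsf W$, and let $\mathsf B=n_s^{-1/2}\tilde{\mathsf W}^T\mathsf G\mathsf W\Theta$. By (1) and (5),
$$\mathsf S=\mathbb E[\mathsf B^T\mathsf S\mathsf B]+n_s^{-1}\Theta^T\mathsf S_0\Theta,\qquad\mathsf S_0=\mathbb E[\mathsf W^T\mathsf G^T(\operatorname{sym}\mathsf L_0)\mathsf G\mathsf W].\tag{6}$$

We claim that $\mathsf S_0\succ0$. Otherwise there is $b\neq0$ such that the first two blocks of $\mathsf G\mathsf Wb$ vanish for all $(x,y)\in\operatorname{range}\Gamma_s$. This range contains every pair $(x,\omega_sx)$. For these pairs,
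$$\mathsf Wb=\mathsf L(\Theta)\,(0,0,p(x)),$$
where $p:\mathbb R^d\to\mathbb R^d$ is linear. It is injective because $\mathsf Wb\ne0$ for $x\ne0$, and so it is onto. Multiply on the left by the block row $(\omega_s,I,0)$. Since $\mathbb E[(\omega_sx-y)x^T]=0$, we get $0=\lambda_s\omega_sp(x)$. This forces $\omega_s=0$, a contradiction.

By (6), it follows that $\mathsf S\succ0$ and $\mathbb E[\mathsf B^T\mathsf S\mathsf B]\preceq q^2\mathsf S$ for some $q<1$. Let $\Theta'$ be a second solution, with corresponding $\mathsf S'$ and $\mathsf G'$, and put $\mathsf B'=n_s^{-1/2}\tilde{\mathsf W}^T\mathsf G'^T\mathsf W\Theta'^T$. The second form of (5) gives $\mathbb E[\mathsf B'^T\mathsf S'\mathsf B']\preceq\mathsf S'$. Subtracting the two instances of (1) and using the resolvent identity shows that $\Delta=\Theta-\Theta'$ satisfies $\Delta=\mathbb E[\mathsf B'^T\Delta\mathsf B]$. By Cauchy–Schwarz,
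$$\|\mathsf S'^{-1/2}\Delta\mathsf S^{-1/2}\|\le q\,\|\mathsf S'^{-1/2}\Delta\mathsf S^{-1/2}\|,$$
so $\Delta=0$. ∎

In Lemmas 3–5 the data are centered Gaussian. The *$r$-fold problem* has $rn_j$ samples in task $j$, each formed by stacking $r$ independent copies of $z_j$. It thus has $rd$ features, $rc_s$ source outputs and $r$ target outputs. The parameters $\lambda_j$ and $\rho$ are unchanged. Let $\mathcal R_r$ be its risk divided by $r$, so that $\mathcal R_1=\mathcal R(\hat\omega_\rho)$.

**Lemma 3.** *Under the bounds involving $K$, we have $|\mathcal R_r-\mathcal R_{2r}|\le K^{O(1)}r^{-1}(n_s^{-1}+n_t^{-1})$, where $O(1)$ is an absolute constant.*

*Proof.* In the $2r$-fold problem, write $\hat\Gamma_j=\mathsf D_j\mathsf D_j^T$, where $\mathsf D_j=(I_{2r}\otimes\Gamma_j)^{1/2}G_j$ and $G_j$ has $2rn_j$ columns. Split the rows of $G_j$ into two halves with signs $e_a=\pm1$, and the columns into two halves with signs $e'_b=\pm1$. For $\tau\in[0,1]$, let the entries of $G_s$ and $G_t$ be independent centered Gaussians with variances
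$$\frac{1+(1-\tau)e_ae'_b}{2rn_j}.$$
Let $\ell$ be the loss, that is, the squared norm in Definition 1. At $\tau=1$ we have $\mathbb E\ell=2r\mathcal R_{2r}$. At $\tau=0$ the problem splits into two independent $r$-fold problems, so $\mathbb E\ell=2r\mathcal R_r$. Gaussian integration by parts gives
$$\frac{d}{d\tau}\mathbb E\ell=-\sum_j\frac1{4rn_j}\sum_{a,b}e_ae'_b\,\mathbb E\frac{\partial^2\ell}{\partial(G_j)_{ab}^2}.\tag{7}$$
It suffices to bound each inner sum by $rK^{O(1)}$.

Call a *word* a product of $O(1)$ factors of the following kinds:

- $\mathsf D_j$ or its transpose;
- a deterministic matrix $I_{2r}\otimes H$ with $\|H\|\le K$;
- $(\hat\Sigma_s+\lambda_sI)^{-1}$ or $(\Phi\hat\Sigma_t\Phi^T+\lambda_tI)^{-1}$, where $\hat\Sigma_j$ is the feature block of $\hat\Gamma_j$.

The two inverses have norm at most $K$. For a standard Gaussian matrix $G$ with $n$ columns, $\mathbb E\|\Gamma^{1/2}G\|\le(\operatorname{tr}\Gamma)^{1/2}+(n\|\Gamma\|)^{1/2}$. At time $\tau$, the matrix $G_j$ is a combination of independent copies of its endpoint versions, with weights $\sqrt{1-\tau}$ and $\sqrt\tau$. With Gaussian concentration, this bounds every fixed moment of the norm of a word by $K^{O(1)}$, uniformly in $\tau$ and $r$.

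The loss is a sum of $O(1)$ traces of words of size $2r\times2r$. The derivative of a word with respect to $G_j$ in a direction $\Delta$ is a sum of $O(1)$ words, each with one factor $\Delta$ or $\Delta^T$ inserted. Hence, after transposing and cycling traces, the second derivative of $\ell$ is a sum of $O(1)$ terms of two types. Let $\mathcal E=\operatorname{diag}(e)$ and $\mathcal E'=\operatorname{diag}(e')$.

The first type is $\operatorname{tr}(H_1\Delta H_2\Delta)$, where $H_1,H_2$ are words and one of them has rank at most $2r$. Its signed sum in (7) is $\operatorname{tr}(\mathcal E'H_1\mathcal EH_2^T)$, whose absolute value is at most $2r\|H_1\|\|H_2\|$.

The second type is $\operatorname{tr}(H_1\Delta H_2\Delta^T)$, with signed sum $\operatorname{tr}(\mathcal EH_1)\operatorname{tr}(\mathcal E'H_2)$. Exchanging the two halves of every space preserves the law of the data and changes the sign of each factor. So both factors are centered. The gradient of either factor with respect to $G_i$, for $i\in\{s,t\}$, is a sum of $O(1)$ words with a sign matrix inserted. It has $2rn_i$ columns, so its expected squared Frobenius norm is at most $rn_iK^{O(1)}$. The entries of $G_i$ have variance at most $1/(rn_i)$. The Gaussian Poincaré inequality therefore bounds the variance of each factor by $K^{O(1)}$, and Cauchy–Schwarz bounds the expectation of their product by $K^{O(1)}$. ∎

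In the next two lemmas the original problem is fixed and $r\to\infty$, so constants may depend on that problem. For a matrix $H$ made of $r\times r$ blocks, let $\langle H\rangle$ be the average of its diagonal blocks. Then $\|\langle H\rangle\|\le\|H\|_*/r$, where $\|\cdot\|_*$ is the nuclear norm. Put $\Sigma=I_r\otimes\Sigma_t$ and $\hat Q=\Sigma^{1/2}\Phi^T\Phi\Sigma^{1/2}$.

**Lemma 4.** *For each $\kappa>0$, equation (1) has a solution with $\operatorname{sym}\Theta\succ0$, and $\langle\kappa(\hat Q+\kappa I)^{-1}\rangle\to\Omega_\kappa$ in probability.*

*Proof.* Let $n=rn_s$, and let $\mathsf W_i$ stack the $r$ copies of $\mathsf W$ in the $i$th source sample. Define
$$\hat{\mathsf L}=I_r\otimes\mathsf L_0+\frac1n\sum_{i=1}^n\mathsf W_i\mathsf J\mathsf W_i^T .$$
Put $H=\hat\Sigma_s+\lambda_sI$, $\Lambda=I_r\otimes\Lambda_\kappa$ and $\tilde\Sigma=\Sigma\Lambda$. Group the coordinates by the three blocks of $\mathsf L_0$. Elimination solves $\hat{\mathsf L}(v_1,v_2,v_3)=(f_1,f_2,f_3)$:
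$$v_2=(\kappa I+\hat\omega_s\tilde\Sigma\hat\omega_s^T)^{-1}(f_2+\hat\omega_sf_1+\hat\omega_s\tilde\Sigma H^{-1}f_3),$$
$$v_1=\hat\omega_s^Tv_2-H^{-1}f_3,\qquad v_3=H^{-1}(f_1-\tilde\Sigma v_1).$$
Thus $\mathsf G=\hat{\mathsf L}^{-1}$ exists, and every moment of $\|\mathsf G\|$ is bounded in $r$. The same holds for the inverse $\mathsf G_1$ obtained by omitting the term $i=1$. The $(1,1)$ block of $\mathsf G$ is $\hat M=\hat\omega_s^T(\kappa I+\hat\omega_s\tilde\Sigma\hat\omega_s^T)^{-1}\hat\omega_s$, and Woodbury's identity gives
$$\kappa(\hat Q+\kappa I)^{-1}=\Lambda-\Lambda\Sigma^{1/2}\hat M\Sigma^{1/2}\Lambda .$$
It remains to show that $\langle\mathsf G\rangle\to\mathsf L(\Theta)^{-1}$ for a solution $\Theta$ as stated.

The Poincaré argument of Lemma 3 shows that the entries of $\langle\mathsf G\rangle$ have variance $O(r^{-2})$. Also $\langle\mathsf G-\mathsf G_1\rangle\to0$ in $L^2$, because the difference has rank at most two. Take any subsequence along which $\mathbb E\langle\mathsf G\rangle$ converges, say to $\bar{\mathsf G}$. Given $\mathsf G_1$, the entries of $n^{-1}\mathsf W_1^T\mathsf G_1\mathsf W_1$ are Gaussian quadratic forms with variance $O(\|\mathsf G_1\|^2/r)$. Hence, in probability,
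$$\Xi_r:=\mathsf J^{-1}+n^{-1}\mathsf W_1^T\mathsf G_1\mathsf W_1\ \longrightarrow\ \Xi:=\mathsf J^{-1}+n_s^{-1}\mathbb E[\mathsf W^T\bar{\mathsf G}\mathsf W].$$
The resolvent identity gives
$$\mathsf G\mathsf W_1\mathsf J\,\Xi_r=\mathsf G_1\mathsf W_1,\qquad\Xi_r^{-1}=\mathsf J-n^{-1}\mathsf J\mathsf W_1^T\mathsf G\mathsf W_1\mathsf J .$$
So $\Xi_r^{-1}$ has bounded moments. It follows that $\Xi$ is invertible and that $\Xi_r^{-1}\to\Theta:=\Xi^{-1}$ in every $L^q$.

Take expectations in $\mathsf G\hat{\mathsf L}=I$ and use exchangeability of the samples:
$$I=\mathbb E\langle\mathsf G\rangle\,\mathsf L_0+\mathbb E\langle\mathsf G_1\mathsf W_1\Xi_r^{-1}\mathsf W_1^T\rangle .$$
Replacing $\Xi_r^{-1}$ by $\Theta$ costs at most $\mathbb E\big[\|\mathsf G_1\|\,\|\Xi_r^{-1}-\Theta\|\,\|\mathsf W_1\|_F^2/r\big]\to0$. Since $\mathsf G_1$ and $\mathsf W_1$ are independent, the limit is $I=\bar{\mathsf G}\,\mathsf L(\Theta)$. Thus $\Theta$ solves (1).

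Since $\operatorname{sym}\hat{\mathsf L}\succeq0$, identity (5) shows in turn that $\mathsf G$, $\bar{\mathsf G}$, $\Xi$ and $\Theta$ have positive semidefinite symmetric parts. By Lemma 2, $\operatorname{sym}\Theta\succ0$ and the limit is the same along every subsequence. ∎

**Lemma 5.** *Formula (2) is well defined, and $\mathcal R_r\to\overline{\mathcal R}$.*

*Proof.* Let $(q_i,u_i)$ be the eigenpairs of $\hat Q$, and let $\theta=I_r\otimes\omega_t\Sigma_t^{1/2}$. The measures
$$\mu_r=\frac1{rn_t}\sum_i\delta_{q_i},\qquad\nu_r=\frac1r\sum_i\|\theta u_i\|^2\delta_{q_i}$$
have fixed masses. With probability tending to one, they are supported in a fixed compact interval. By Lemma 4 their Stieltjes transforms converge on the negative axis. So they converge weakly in probability to deterministic measures $\mu,\nu$ on $[0,\infty)$, with
$$h(\kappa)=\int\frac{q\,d\mu}{q+\kappa},\qquad\Psi(\kappa)=\int\frac{\kappa\,d\nu}{q+\kappa}.$$
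These functions are smooth, and
$$h+\kappa h'=\int\frac{q^2\,d\mu}{(q+\kappa)^2},\qquad\Psi-\kappa\Psi'=\int\frac{\kappa^2\,d\nu}{(q+\kappa)^2}.\tag{8}$$
The function $\lambda_t/\kappa+h(\kappa)$ decreases strictly from $\infty$ to $0$. Hence the root in (2) exists and is unique, and there $\gamma\le h(\kappa)<1$.

Now let $n=rn_t$ and write $X_t=\sqrt n\,\Sigma^{1/2}G$. The loss is
$$\big\|n^{-1/2}y_t(G^T\hat QG+\lambda_tI)^{-1}G^T\hat Q-\theta\big\|_F^2 .$$
It does not change if we append $2n$ independent Gaussian rows to $G$ and pad $\hat Q$ and $\theta$ with zeros. After doing so, replace $\hat Q$ by $\hat Q+\eta I$, with $0<\eta<1$. The matrix inside the norm has $r$ rows, and the operator norms of all its factors have bounded moments. So $\mathcal R_r$ changes by $O(\eta)$, uniformly in $r$.

Given the source data, row $l$ is now an ordinary ridge regression with covariance $\hat Q+\eta I$, coefficient $\theta_l(\hat Q+\eta I)^{-1/2}$ and noise variance $\sigma^2$. Proposition 1 applies to all rows uniformly on the event that $\|\hat Q\|$ is bounded. The complement contributes $o(1)$, because the loss divided by $r$ is bounded in $L^2$. Average over the rows and let $r\to\infty$. We obtain (2), written as in (8), with $\mu+2\delta_0$ and $\nu$ both shifted by $\eta$. This expression tends to $\overline{\mathcal R}$ as $\eta\to0$. ∎

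**Existence, uniqueness and part a).** Equations (1) and (2) involve only second moments, so Lemmas 2, 4 and 5 give the first assertions of the theorem for all distributions. For Gaussian data, Lemmas 3 and 5 give
$$|\mathcal R_1-\overline{\mathcal R}|\le\sum_{i\ge0}|\mathcal R_{2^i}-\mathcal R_{2^{i+1}}|\le K^{O(1)}(n_s^{-1}+n_t^{-1}).$$

**Part b).** All constants are again absolute. Replace the samples one at a time by independent $\mathcal N(0,\Gamma_j)$ vectors. Consider one step, in task $j$, and write $n=n_j$. Freeze the other samples, and call the remaining one $u$. A superscript $\circ$ denotes the value at $u=0$, so $\hat\Gamma_j=\hat\Gamma_j^\circ+uu^T/n$. Put
$$\chi(u)=K+\|\hat\Gamma_s^\circ\|+\|\hat\Gamma_t^\circ\|+\|u\|^2/n .$$
Each partly replaced second-moment matrix is dominated by the original one plus the fully Gaussian one. So $\|\chi\|_{L^{p_0}}\le K^{O(1)}$, whether $u$ is original or Gaussian.

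Call a matrix *frozen* if it depends only on the other samples and has norm at most $\chi(0)^{O(1)}$. Call a scalar function of $u$ *tame* if it is built in $O(1)$ steps from absolute constants and forms $u^THu/n$ with $H$ frozen. The allowed steps are sums, products, and reciprocals of functions bounded below by $\chi^{-O(1)}$. By induction, a tame $\psi$ satisfies $|\psi|\le\chi^{O(1)}$ and
$$|\psi(u)-\psi(v)|\le(\chi(u)\chi(v))^{O(1)}\sum_H\frac{|u^THu-v^THv|}n,\tag{9}$$
where the sum is over the forms used.

Consider matrices of the form
$$H(u)=H^\circ+\frac1n\sum_{l=1}^{O(1)}\psi_l(u)\,A_luu^TB_l,\tag{10}$$
with $\psi_l$ tame and $H^\circ,A_l,B_l$ frozen. This class contains $\hat\Gamma_s$ and $\hat\Gamma_t$, and it is closed under sums, products and transposes.

It also contains $H^{-1}$ whenever $H(u)$ is symmetric and $H(u)\succeq K^{-1}I$ for all $u$. Indeed, Woodbury's identity expresses $H^{-1}$ through the inverse of a matrix of size $O(1)$ with tame entries and determinant $\det H/\det H^\circ$. Only $O(1)$ eigenvalues of $(H^\circ)^{-1}H$ differ from one, and each is at least $(K\|H^\circ\|)^{-1}$. The determinant is therefore at least $\chi^{-O(1)}$, and by Cramer's rule the small inverse has tame entries.

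Applying this to the two inverses in Definition 3 shows that the loss is a $1\times1$ matrix of the form (10):
$$\ell(u)=\ell(0)+\frac1n\sum_l\psi_l(u)\langle a_l,u\rangle\langle b_l,u\rangle,$$
with frozen vectors $a_l,b_l$. Let $g\sim\mathcal N(0,\Gamma_j)$ be independent of everything else. If each $\psi_l(u)$ is replaced by $\psi_l(g)$, the expectation depends on the law of $u$ only through $\Gamma_j$. It is then the same for the original and the Gaussian sample.

It remains to bound the cost of that replacement. The forms $u^THu$ and $g^THg$ have the same conditional mean, and
$$\operatorname{Var}(g^THg)\le2\|H\|^2\operatorname{tr}\Gamma_j^2\le2K^2n\|H\|^2 .$$
By (9), Hölder's inequality and the moment assumptions, with $p_0$ a large enough absolute constant, the cost is at most $n^{-1}K^{O(1)}(\delta_j+n^{-1/2})$ for either law of $u$. Summing over all $n_s+n_t$ steps and applying part a) proves b). ∎
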